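# When can the error of an inverse distance weighting map be estimated from its own sample? A characterization for randomly oriented, jittered, spatially balanced designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Environmental maps are often assessed and tuned with the same sample that produced them. We determine when this can be done without smoothness assumptions or a model for the surface. The study region is a bi-Lipschitz image of a disc. The sample is a rescaled, randomly oriented stationary point pattern with bounded gaps and bounded local counts, obtained by independently jittering an ergodic pattern. The map is the inverse distance weighting interpolator with finite power $\alpha>3$, or $\alpha>1$ if the search radius is a fixed multiple of the sample spacing. For $1\le s\le\infty$, we prove that the $L^s$ error of the map can be estimated with vanishing relative error, for every bounded non-constant surface, if and only if $s=2$ and every displacement shorter than the search radius occurs approximately between two points of the pattern. In that case an explicit estimator is consistent uniformly over powers bounded away from the above thresholds, and minimizing it gives an asymptotically optimal choice of $\alpha$. The negative results need neither jitter nor ergodicity and already hold for continuous surfaces. Thus the squared error is estimable under randomly positioned and oriented tessellation stratified sampling but not under systematic sampling, while the mean absolute error is not estimable under any of these designs.

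**Keywords** Inverse distance weighting interpolator · Map validation · Ratio consistency · Smoothing parameter · Spatially balanced sampling

## 1 Introduction

A map of forest biomass, soil carbon or pollutant concentration is of limited use without a measure of its error. A second probability sample provides such a measure (see, e.g., Wadoux et al. 2021), but field work is expensive. A single sample, spread as evenly as possible over the region, therefore often has to serve for building the map, tuning it and assessing it. In the design-based approach the surface is fixed and only the sample locations are random, so one would like all three tasks to be justified by the design alone.

For the inverse distance weighting (IDW) interpolator of Shepard (1968), design-based consistency on continuous populations was established by Fattorini et al. (2018). Fattorini et al. (2022) treated its limiting case, the nearest neighbour (NN) interpolator. Our starting point is Fattorini et al. (2023), who showed that consistency survives a data driven choice of the power $\alpha$. They select $\alpha$ by leave-one-out cross-validation (LOOCV), viewing the LOOCV score as a naïve estimator of the overall squared error. They also propose a pseudo-population bootstrap, with an upper bound on its overestimation at points where the surface is differentiable with non-zero gradient. Their results do not say whether these statistics, or any others, recover the actual error of the map, nor whether a nearly best power can be selected.

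Related work assumes independent locations or some structure in the surface. Bartel and Hielscher (2022) prove concentration inequalities for LOOCV with independent locations and apply them to Shepard's method for Lipschitz functions. Pronzato and Rendas (2025) show that LOOCV tends to overestimate the error under well spread designs, and correct it using a Gaussian process model. Burt et al. (2024) obtain consistent validation from held-out data under a Lipschitz condition. Milà et al. (2022) and Brenning and Suesse (2026) adapt cross-validation so that validation tasks resemble prediction tasks.

This paper gives a necessary and sufficient condition for the error to be estimable on all surfaces. It covers the randomly oriented, jittered, balanced designs of Sect. 2, with $3<\alpha<\infty$, or $1<\alpha<\infty$ when the search radius is finite. The condition has two parts. The error must be measured in $L^2$: no other $L^s$ norm is estimable. The design must have no missing lag within the search radius. When both hold, we construct an estimator and use it to choose $\alpha$ optimally.

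Several ingredients are classical. The Horvitz–Thompson theorem for continuous populations is due to Cordy (1993). Stevens (1997) exploits the positive pairwise inclusion densities of randomly shifted tessellations when estimating totals. Averaging over the orientation of a grid goes back to Kendall (1948). Optimality without smoothness conditions is in the spirit of Stone (1984), and here it rests on a theorem of Bourgain et al. (2001). The negative results combine the comparison of two priors with a superposition of scales, as in the individual lower bounds of Györfi et al. (2002, Ch. 3). To our knowledge, the characterization itself is new.

Section 2 describes the designs and Sect. 3 states the characterization. The estimator and the choice of $\alpha$ are given in Sect. 4. Section 5 applies the results to familiar schemes and Sect. 6 concludes. All proofs are in the Appendices.

## 2 Notation and setting

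The study region $A$ is the image of the closed unit disc under a bi-Lipschitz bijection $\Psi$ of $\mathbb R^2$. Convex bodies and simple polygons are of this kind. Lebesgue measure is denoted by $\lambda$. A *surface* is a Borel function $f:A\to[0,L]$ that is not almost everywhere constant.

A design is generated by a simple stationary point process $\Phi$ in $\mathbb R^2$, called the pattern. Two properties of the pattern are used.

* It is *balanced* if there are constants $r_0$ and $n_0$ such that, almost surely, every disc of radius $r_0$ contains at least one and at most $n_0$ of its points.
* It is *jittered* if it arises by independently displacing the points of a stationary ergodic point process $\Phi_0$. The displacements have a common bounded density $\zeta$, positive on a bounded open convex set and zero elsewhere. This set may be arbitrarily small.

Let $O_\theta$ be the rotation by the angle $\theta$, and let $\Theta$ be a uniform angle independent of the pattern. The sample locations are
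$$\{P_1,\dots,P_n\}=A\cap hO_\Theta\Phi .$$
All limits are taken as the spacing $h$ tends to zero with $A$ and $f$ fixed, so that $n$ is of order $h^{-2}$. For a balanced pattern there is a constant $r_1\ge r_0$ such that, for small $h$, every point of $A$ lies within $r_1h$ of a sample location.

A vector $u$ is a *missing lag* if, for some $\varepsilon>0$, almost surely no two distinct points of $\Phi$ have a difference within $\varepsilon$ of $u$.

The intensity of $\Phi$ is denoted by $\rho$. A balanced jittered pattern has a bounded second-order density $g(y-x)$. Given $\Theta$, the second-order inclusion density of the sample is therefore
$$\pi(p,q)=h^{-4}g\{O_\Theta^{-1}(q-p)/h\}.$$

## 3 The IDW interpolator and the estimability of its error

Fix a search radius $R\in[r_1,\infty]$, expressed in units of $h$. At an unsampled location $p$ the interpolator is
$$\widehat f_{\alpha,R}(p)=\sum_{i=1}^n w_i(p,\alpha,R)f(P_i),\qquad w_i(p,\alpha,R)\propto |P_i-p|^{-\alpha}I(|P_i-p|\le Rh),\tag{1}$$
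where the weights sum to one. For $R=\infty$ this is the interpolator of Fattorini et al. (2023), while a finite search radius is a usual option in GIS software. The limit $\alpha=\infty$ is the NN interpolator. Put
$$\alpha_*=1\ \text{ if }R<\infty,\qquad \alpha_*=3\ \text{ if }R=\infty .$$

The quantity to be estimated is the error of the map actually produced,
$$\mathcal L_s(\alpha)=\|\widehat f_{\alpha,R}-f\|_{L^s(A)} .\tag{2}$$
Up to constants, $s=1,2,\infty$ give the mean absolute error, the root mean squared error over the region, and the maximum error.

An estimator may use the observed values, the region, the law of the pattern and all the random quantities that generate the locations. We call $\mathcal L_s(\alpha)$ *estimable* if there is an estimator whose ratio to $\mathcal L_s(\alpha)$ tends to one in probability for every surface. Ratios are needed because the error itself usually tends to zero.

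**Theorem** *Let the pattern be balanced and jittered, and let $\alpha_*<\alpha<\infty$ and $1\le s\le\infty$. Then $\mathcal L_s(\alpha)$ is estimable if and only if $s=2$ and no lag $u$ with $|u|<R$ is missing.*

Sufficiency is Proposition 1 in Appendix B and necessity is Proposition 2 in Appendix C. Necessity holds for every balanced pattern, even if the estimator is only required to work on continuous surfaces.

There are three obstructions.

1. If a lag is missing, the similarity of values at that lag affects the error but cannot be observed.
2. If $s<2$, the error depends on the joint behaviour of the surface at arbitrarily many nearby points, whereas a balanced design observes boundedly many.
3. If $s>2$, one narrow peak missed by the sample can dominate the error.

The squared error depends only on pairs of values, so it escapes the second obstruction. It escapes the third because the exponent 2 equals the dimension of the region, as Lemma 1(iii) makes precise.

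## 4 Estimation of precision and the choice of the smoothing parameter

Suppose that the pattern is balanced and jittered and that no lag shorter than $R$ is missing. Consider first a finite radius $r\in[r_1,R]$, and abbreviate $w_i=w_i(p,\alpha,r)$ and $\widehat f=\widehat f_{\alpha,r}$. Since the weights sum to one,
$$\{\widehat f(p)-f(p)\}^2=\sum_i w_i\{f(P_i)-f(p)\}^2-\sum_i w_i\{f(P_i)-\widehat f(p)\}^2 .\tag{3}$$
This identity is known as the ambiguity decomposition (Krogh and Vedelsby 1995). Its last sum is observed. To deal with the first sum, define the mean weight density $K_{\alpha,r}$ by
$$\mathrm E\Big[\sum_i w_i\,\psi(P_i)\,\Big|\,\Theta\Big]=\int_A K_{\alpha,r}(p,q)\psi(q)\,dq\tag{4}$$
for bounded measurable $\psi$. An explicit version is given in Appendix A. It does not involve the surface and can be computed from the design. Set
$$\widehat E_r(\alpha)=\sum_{i\ne j}\frac{K_{\alpha,r}(P_i,P_j)}{\pi(P_i,P_j)}\{f(P_i)-f(P_j)\}^2-\int_A\sum_i w_i\{f(P_i)-\widehat f(p)\}^2dp .\tag{5}$$
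By Lemma 3, $\pi(p,q)>0$ for almost all pairs with $|p-q|\le rh$. Hence (5) is exactly design-unbiased for the mean integrated squared error of $\widehat f_{\alpha,r}$.

For $R<\infty$ the proposed estimator is $\widehat{\mathcal L}(\alpha)=\{\widehat E_R(\alpha)\}_+^{1/2}$, where the subscript denotes the positive part.

For $R=\infty$ the radius is doubled repeatedly. Let $R_m=2^mr_1$ and
$$d_m=\|\widehat f_{\alpha,R_m}-\widehat f_{\alpha,R_{m-1}}\|_{L^2(A)}.$$
The errors of two successive maps differ by at most the observed quantity $d_m$, and the estimates are required to do the same:
$$\widehat{\mathcal L}_0=\{\widehat E_{R_0}(\alpha)\}_+^{1/2},\qquad \widehat{\mathcal L}_m=\operatorname{median}\big[\{\widehat E_{R_m}(\alpha)\}_+^{1/2},\ \widehat{\mathcal L}_{m-1}-d_m,\ \widehat{\mathcal L}_{m-1}+d_m\big].\tag{6}$$
The sequence is constant once $R_mh$ exceeds the diameter of $A$, and $\widehat{\mathcal L}(\alpha)$ is its final value.

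Proposition 1 shows that, for every surface and every $\alpha_0>\alpha_*$,
$$\sup_{\alpha_0\le\alpha\le\infty}\left|\frac{\widehat{\mathcal L}(\alpha)}{\mathcal L_2(\alpha)}-1\right|\to0\quad\text{in probability}.\tag{7}$$
Let $\widehat\alpha$ minimize the continuous function $\widehat{\mathcal L}$ on $[\alpha_0,\infty]$. It follows at once from (7) that
$$\frac{\mathcal L_2(\widehat\alpha)}{\inf_{\alpha_0\le\alpha\le\infty}\mathcal L_2(\alpha)}\to1,\qquad \frac{\widehat{\mathcal L}(\widehat\alpha)}{\mathcal L_2(\widehat\alpha)}\to1\quad\text{in probability}.\tag{8}$$
Thus the selected map is asymptotically as good as the best one in this range, NN included. Its reported error remains valid after the selection.

## 5 Some sampling schemes

In the following examples the grid has a uniformly random origin and orientation, and $\alpha_*<\alpha<\infty$.

*Tessellation stratified sampling* (TSS) displaces the nodes of a unit square grid uniformly over their cells. Here $g(u)=1-(1-|u_1|)_+(1-|u_2|)_+$ is positive for $u\ne0$. Hence (7) and (8) hold with one point per stratum and no additional field work.

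*Systematic grid sampling* misses all short lags, as does every balanced scheme with a minimum distance between points. No $L^s$ error is then estimable. In particular, neither the LOOCV score nor an integrated bootstrap estimate can track the realized error on all continuous surfaces.

*Partially jittered grids* displace each node uniformly over a square of side $t$ aligned with the grid. The lags that occur form the set $\bigcup_{j\in\mathbb Z^2\setminus\{0\}}(j+[-t,t]^2)$. The squared error is therefore estimable exactly when $t\ge1$. TSS is the most regular member of this family for which it is estimable.

*Grids with close pairs* are recommended on model-based grounds by Diggle and Lophaven (2006). Give each node, independently with a fixed positive probability, a companion uniformly located in the cell centred at that node. Then apply an arbitrarily small jitter. No lag is missing, so any positive fraction of companions makes the squared error estimable.

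The mean absolute error is estimable under none of these schemes. Random orientation also cannot be omitted from the Theorem: under TSS with a random origin and a fixed orientation, $\mathcal L_2(\alpha)$ is not estimable (see the Remark in Appendix C).

## 6 Conclusions

For the designs and powers considered here, whether a sample can assess its own IDW map can be decided before going into the field. The design must reproduce every lag used by the interpolator, and the error must be measured in $L^2$. The same sample then suffices for building, tuning and assessing the map, however irregular the surface is.

The results are asymptotic. They concern the overall error for continuous populations, and no rate or finite-sample comparison is claimed. Sufficiency is proved only for jittered patterns. Powers $\alpha\le3$, including the default value 2, are covered only with a finite search radius. The negative results concern the estimation of the error for finite $\alpha$, and do not assert that a good choice of $\alpha$ is impossible.

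## Appendix A

From now on distances are measured in units of $h$. Put
$$\Omega=A/h,\qquad \varphi(x)=f(hx),\qquad X=\Omega\cap O_\Theta\Phi,$$
and let $\|\cdot\|_s$ be the norm of $L^s(\Omega)$. Errors and their estimators are rescaled by the same factor, so their symbols are retained.

Write $B(x,r)$ for a closed disc and $B_r=B(0,r)$. Let $\Delta(x,y)=\varphi(y)-\varphi(x)$ on $\Omega\times\Omega$, with $\Delta=0$ elsewhere, and define
$$\mathcal E(r)=\iint_{|x-y|\le r}\Delta(x,y)^2\,dx\,dy,\qquad \mathcal E=\mathcal E(1).$$
Positive constants $c$ and $C$ may change from line to line and never depend on $h$.

The set $\Omega$ is the image of a disc of radius $1/h$ under a map with the same bi-Lipschitz constant as $\Psi$. This has two consequences.

* **(G1)** If $x\in\Omega$ and $r\le\operatorname{diam}\Omega$, then $B(x,r)\cap\Omega$ contains a disc of radius $cr$. This gives the constant $r_1$ of Sect. 2.
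* **(G2)** For fixed $r$, the set $\partial\Omega\cap B(x,r)$ lies on a curve of bounded length. It therefore meets at most $C/\varepsilon$ squares of a grid of side $\varepsilon\le1$.

**Lemma 1** *Let $f$ be a surface.*

*(i) $\mathcal E(mr)\le Cm^4\mathcal E(r)$ for all $r>0$ and $m\ge1$, where $C$ depends only on $A$.*

*(ii) For fixed $r$, $\sup_{|u|\le r}\int\Delta(x,x+u)^2dx\le C\mathcal E$.*

*(iii) For fixed $r$ there are numbers $\eta_h\to0$ such that*
$$\iint_{|x-y|\le r}\Delta^2\,I(\Delta^2>\eta_h\mathcal E)\,dx\,dy=o(\mathcal E).$$

*Proof* (i) Suppose first that the region is convex and $m$ is an integer. Put $\gamma(u)=\int\Delta(x,x+u)^2dx$. Dividing a segment into $m$ equal parts and using the Cauchy–Schwarz inequality gives $\gamma(u)\le m^2\gamma(u/m)$. Integration over $|u|\le mr$ proves (i) with $C=1$. The general case follows by pulling back to the disc, which changes distances and areas by bounded factors.

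(ii) Average the inequality $\Delta(x,x+u)^2\le2\Delta(x,z)^2+2\Delta(z,x+u)^2$ over $z\in B(x,1)\cap\Omega$. By (G1) and (i), $\gamma(u)\le C\mathcal E(r+1)\le C\mathcal E$.

(iii) Taking $m=\operatorname{diam}\Omega$ in (i) gives
$$\mathcal E\ge c\iint_{A\times A}\{f(p)-f(q)\}^2dp\,dq>0 .\tag{A1}$$
By a diagonal argument it suffices to prove the claim with a fixed $\eta>0$ in place of $\eta_h$. Passing to subsequences, we may assume that $\mathcal E$ either tends to infinity or stays bounded. In the first case the integrand eventually vanishes, because $|\Delta|\le L$.

In the second case we use the following consequence of Theorem 2 of Bourgain et al. (2001). If $F$ is square integrable on the unit disc and
$$\liminf_{t\to0}\ t^{-4}\iint_{|p-q|\le t}\{F(p)-F(q)\}^2dp\,dq<\infty,$$
then $F$ belongs to the Sobolev space $W^{1,2}$. Boundedness of $\mathcal E$ gives this condition for $F=f\circ\Psi$.

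Write $F=F_1+F_2$, with $F_1$ Lipschitz and $\|\nabla F_2\|_{L^2}\le\varepsilon$, and let $\Delta=\Delta_1+\Delta_2$ be the corresponding decomposition. On $|x-y|\le r$ we have $\Delta_1=O(h)$. By (A1), for small $h$ the inequality $\Delta^2>\eta\mathcal E$ therefore implies $|\Delta|\le2|\Delta_2|$. Integrating the gradient along segments in the disc gives $\iint_{|x-y|\le r}\Delta_2^2\le C\varepsilon^2$. Since $\varepsilon$ is arbitrary, the claim follows from (A1). □

In the rest of this Appendix the pattern is balanced and jittered. Given $\Phi_0$, the displaced points are independent with bounded densities, and only boundedly many of them can reach any given unit disc.

Fix $r<\infty$ and let $\Omega_x=(\Omega-x)\cap B_r$. Let $\xi(u,Y)$ be a bounded measurable function of $u\in B_r$ and of a finite set $Y\subset B_r$. For a Borel set $D\subset B_r$ define
$$m_\xi(\theta,u,D,\Phi_0)=\sum_{v\in\Phi_0}\zeta(O_\theta^{-1}u-v)\,\mathrm E\big[\xi\big(u,\{u\}\cup(D\cap O_\theta\Phi^v)\big)\,\big|\,\Phi_0\big],$$
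where $\Phi^v$ is the pattern without the point that originates from $v$. Put $K_\xi(\theta,u,D)=\mathrm E\,m_\xi(\theta,u,D,\Phi_0)$.

Call a function of $D$ and other arguments *regular* if it is bounded and measurable, and changes by at most $C\lambda(D\triangle D')$ when $D$ is replaced by $D'$. Both $m_\xi$ and $K_\xi$ are regular, because the conditional probability that a point falls in $D\triangle D'$ is at most $C\lambda(D\triangle D')$.

If $\xi(u,Y)$ is the weight given to $u\in Y$ when interpolating at the origin, then $K_\xi(\Theta,y-x,\Omega_x)$ is the rescaled density (4). This is the version used in (5).

**Lemma 2** *Let $\xi$ be as above and let $\kappa(\theta,u,D)$ be regular, neither depending on $h$. Put*
$$Z=\int_\Omega\sum_{y\in X\cap B(x,r)}\xi\{y-x,(X-x)\cap B_r\}\,\Delta(x,y)^2dx,$$
$$Z'=\sum_{x\ne y\in X,\ |x-y|\le r}\kappa(\Theta,y-x,\Omega_x)\,\Delta(x,y)^2 .$$
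*Then, for every surface,*
$$Z=\iint_{|x-y|\le r}K_\xi(\Theta,y-x,\Omega_x)\,\Delta^2\,dx\,dy+o_P(\mathcal E),$$
$$Z'=\iint_{|x-y|\le r}\kappa(\Theta,y-x,\Omega_x)\,g\{O_\Theta^{-1}(y-x)\}\,\Delta^2\,dx\,dy+o_P(\mathcal E).$$

*Proof* The two integrals are the conditional means given $\Theta$. By Lemma 1(iii), at a cost $o(\mathcal E)$ in mean absolute value, $\Delta(x,x+u)^2$ may be replaced throughout by
$$H(x,u)=\Delta(x,x+u)^2\,I\{\Delta(x,x+u)^2\le\eta_h\mathcal E\},\qquad |u|\le r.$$
By Lemma 1(ii),
$$0\le H\le\eta_h\mathcal E,\qquad \sup_u\int H(x,u)\,dx\le C\mathcal E.\tag{A2}$$

*The displacements.* Condition on $(\Theta,\Phi_0)$ and split either statistic according to the unit square containing $x$. Contributions of squares farther apart than a constant are independent. By the Cauchy–Schwarz inequality and the bounds on counts and densities, the contribution of a square $Q$ has second moment at most $C\int_Q\int H^2du\,dx$. The conditional variance is thus at most $C\iint H^2\le C\eta_h\mathcal E^2$.

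It remains to study the conditional mean
$$\iint H(x,u)\,m(\Theta,u,\Omega_x,\Phi_0-O_\Theta^{-1}x)\,dx\,du.\tag{A3}$$
Here $m=m_\xi$ for $Z$, while for $Z'$
$$m(\theta,u,D,\Phi_0)=\kappa(\theta,u,D)\sum_{v\ne v'\in\Phi_0}\zeta(-v)\,\zeta(O_\theta^{-1}u-v').$$
In both cases $m$ is regular.

*The boundary.* Take a fixed grid of side $\varepsilon$. Replace $\Omega_x$ by the part of $B_r$ covered by the squares whose centres lie in $\Omega-x$. By (G2) and regularity, this changes (A3) and its mean given $\Theta$ by at most $C\varepsilon\mathcal E$. The replacement sets belong to a finite family that does not depend on $h$.

Split the range of $x$ according to these sets and subtract the mean given $\Theta$. It is then enough to show that
$$\mathrm E\left|\iint H(x,u)\,m(\Theta,u,\Phi_0-O_\Theta^{-1}x)\,dx\,du\right|=o(\mathcal E)\tag{A4}$$
whenever $H$ is non-random and satisfies (A2), and $m$ is a fixed bounded function with $\mathrm E\,m(\theta,u,\Phi_0)=0$.

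*The orientation.* The integral over $x$ in (A4) is bounded by $C\mathcal E$, so by dominated convergence we may fix $u$. For each $x$, the pair $(\Theta,\Phi_0-O_\Theta^{-1}x)$ has the law of $(\Theta,\Phi_0)$. By Minkowski's inequality, a change of size $\varepsilon$ in $m$, in the $L^2$ norm of this law, changes the integral by at most $C\varepsilon\mathcal E$ in $L^2$.

Now $m$ is an $L^2$ limit of finite sums of products $\chi(\theta)\psi(\Phi_0)$, with $\chi$ bounded and $\psi$ centred and square integrable. It therefore suffices to consider $m=\psi(\Phi_0)$.

The stationary field $\psi(\Phi_0-x)$ has a finite spectral measure $\sigma$, and $\sigma(\{0\})=0$ by ergodicity. After averaging over $\Theta$, its covariance at distance $t$ is
$$\Gamma(t)=\int J_0(t|\omega|)\,\sigma(d\omega),$$
where $J_0$ is the Bessel function of order zero. Dominated convergence gives $\Gamma(t)\to0$ as $t\to\infty$. Separating pairs at distance at most $t$ from the others and using (A2),
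$$\mathrm E\Big[\int H(x,u)\,\psi(\Phi_0-O_\Theta^{-1}x)\,dx\Big]^2\le C\mathcal E^2\Big\{t^2\eta_h+\sup_{t'>t}|\Gamma(t')|\Big\}.$$
Let $h\to0$ and then $t\to\infty$. □

**Lemma 3** *If no lag shorter than $R$ is missing, then $g(u)>0$ for almost every $u$ with $|u|<R$.*

*Proof* We have $g=\mu*\zeta*\check\zeta$, where $\mu$ is the reduced second factorial moment measure of $\Phi_0$ and $\check\zeta(u)=\zeta(-u)$. The continuous function $\zeta*\check\zeta$ is positive exactly on a bounded open convex set $W$. Hence $\{g>0\}=\operatorname{supp}\mu+W$.

A lag $u$ that is not missing belongs to the closure of this set, and so to $v+\overline W$ for some $v\in\operatorname{supp}\mu$. By convexity, $\{g>0\}$ has positive lower Lebesgue density at $u$. Thus $\{g=0\}$ has no density point with $|u|<R$, and the Lebesgue density theorem gives the result. □

## Appendix B

**Proposition 1** *Let the pattern be balanced and jittered, with no missing lag shorter than $R$. Then (7) holds for every surface and every $\alpha_0>\alpha_*$.*

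*Proof* We show that the estimation error is $o_P(\mathcal E^{1/2})$ and that the error of the map is at least of order $\mathcal E^{1/2}$. Suprema and infima are over $\alpha\in[\alpha_0,\infty]$.

*Step 1: a finite radius.* Fix a finite $r\in[r_1,R]$. Let $w_\alpha(x,y)$ be the weight of $y\in X$ at $x$, and let $K_\alpha(x,y)$ be the mean weight density. By (3) and (5),
$$\widehat E_r(\alpha)-\|\widehat f_{\alpha,r}-\varphi\|_2^2=Z'_\alpha-Z_\alpha,$$
where
$$Z_\alpha=\int_\Omega\sum_{y\in X} w_\alpha(x,y)\Delta(x,y)^2dx,\qquad Z'_\alpha=\sum_{x\ne y\in X}\frac{K_\alpha(x,y)}{g\{O_\Theta^{-1}(y-x)\}}\Delta(x,y)^2 .$$
By Lemma 3 these two statistics have the same mean given $\Theta$.

Replace $g$ in the denominator by $\max(g,\delta)$. By Lemma 1(ii), this changes $Z'_\alpha$ and its conditional mean, in mean absolute value, by at most
$$C\mathcal E\,\lambda\{u\in B_r:g(u)<\delta\}.$$
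The last factor tends to zero with $\delta$. Lemma 2 applies to $Z_\alpha$ and to the modified $Z'_\alpha$. Hence $Z'_\alpha-Z_\alpha=o_P(\mathcal E)$ for each fixed $\alpha$.

To obtain uniformity, let $l_y\ge0$ be the logarithm of the ratio of $|y-x|$ to the distance from $x$ to $X$. Then $w_\alpha(x,y)\le e^{-\alpha l_y}$ and
$$|\partial_\alpha w_\alpha(x,y)|=w_\alpha(x,y)\Big|\sum_zw_\alpha(x,z)l_z-l_y\Big|\le2\sum_{z\in X\cap B(x,r)}l_ze^{-\alpha l_z}\le C.$$
Let $T_\eta(x)$ be the indicator that two points of $X\cap B(x,r)$ have distances from $x$ differing by less than $\eta$. When $T_\eta(x)=0$, we have $|w_\alpha-w_\infty|\le C(1+\eta/r)^{-\alpha}$. There is therefore a non-random map $\alpha\mapsto\alpha'$ into a finite subset of $[\alpha_0,\infty]$, independent of $h$, such that
$$\sup_\alpha|w_\alpha(x,y)-w_{\alpha'}(x,y)|\le\eta+T_\eta(x).$$

For $\xi=T_\eta$ we have $K_\xi\le C\eta$, since some displaced point must fall in an annulus of width $2\eta$ determined by another point. Consequently $\sup_\alpha|K_\alpha-K_{\alpha'}|\le C\eta$, and
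$$\mathrm E\sup_\alpha|Z_\alpha-Z_{\alpha'}|+\mathrm E\sup_\alpha|Z'_\alpha-Z'_{\alpha'}|\le C\eta\mathcal E.$$
As $\eta$ is arbitrary, $\sup_\alpha|Z'_\alpha-Z_\alpha|=o_P(\mathcal E)$. Taking square roots,
$$\sup_\alpha\big|\{\widehat E_r(\alpha)\}_+^{1/2}-\|\widehat f_{\alpha,r}-\varphi\|_2\big|=o_P(\mathcal E^{1/2}).\tag{B1}$$

*Step 2: an unlimited radius.* For either kind of $R$, put
$$V(x)=\sum_{y\in X,\ |y-x|\le R}(1+|y-x|)^{-\alpha_0-1}\Delta(x,y)^2 .$$
Either $R<\infty$ or $\alpha_0+1>4$. Applying Lemma 1(i) on dyadic annuli therefore gives
$$\mathrm E\int_\Omega V\,dx=\rho\iint_{|x-y|\le R}(1+|x-y|)^{-\alpha_0-1}\Delta^2\,dx\,dy\le C\mathcal E.\tag{B2}$$

Suppose now that $R=\infty$. The nearest sample point is within $r_1$ of $x$. Thus all weights, for every $\alpha\ge\alpha_0$ and every radius, are at most $C(1+|y-x|)^{-\alpha_0}$. By the Cauchy–Schwarz inequality and the bound on counts, $|\widehat f_{\alpha,r}(x)-\varphi(x)|\le CV(x)^{1/2}$ uniformly in $\alpha$ and $r$, and
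$$\sum_{y\in X,\ |y-x|>t}(1+|y-x|)^{-\alpha_0}|\Delta(x,y)|\le C(1+t)^{(3-\alpha_0)/2}V(x)^{1/2}.$$

With $w$ denoting the weights for the radius $R_m$,
$$\widehat f_{\alpha,R_m}(x)-\widehat f_{\alpha,R_{m-1}}(x)=\sum_{R_{m-1}<|y-x|\le R_m}w(x,y)\big[\Delta(x,y)-\{\widehat f_{\alpha,R_{m-1}}(x)-\varphi(x)\}\big].$$
The weights in this sum add up to at most $CR_m^{2-\alpha_0}$. Hence, with $C$ independent of $m$,
$$\sup_\alpha d_m\le C\,2^{m(3-\alpha_0)/2}\Big(\int_\Omega V\,dx\Big)^{1/2}.\tag{B3}$$

Let $\ell_m=\|\widehat f_{\alpha,R_m}-\varphi\|_2$. By the triangle inequality, $\ell_m$ is the median of $\ell_m$, $\ell_{m-1}-d_m$ and $\ell_{m-1}+d_m$. The median is 1-Lipschitz for the maximum norm, so induction in (6) gives
$$|\widehat{\mathcal L}_m-\ell_m|\le\max_{j\le m}\big|\{\widehat E_{R_j}(\alpha)\}_+^{1/2}-\ell_j\big|.$$
Both sequences move by at most $d_j$ at step $j$, so
$$|\widehat{\mathcal L}(\alpha)-\mathcal L_2(\alpha)|\le|\widehat{\mathcal L}_m-\ell_m|+2\sum_{j>m}d_j .$$
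Apply (B1)–(B3), letting first $h\to0$ and then $m\to\infty$. This yields
$$\sup_\alpha|\widehat{\mathcal L}(\alpha)-\mathcal L_2(\alpha)|=o_P(\mathcal E^{1/2}).\tag{B4}$$
For $R<\infty$, (B4) is simply (B1).

*Step 3: a lower bound for the error.* We use the flatness of the interpolator near an isolated sample point. For $0<\delta<\delta_0\le r_1$, let $F$ be the set of $x\in\Omega$ such that $B(x,\delta_0)$ contains exactly one sample point $y(x)$, and $|y(x)-x|\le\delta$.

For the corresponding indicator $\xi$ we have $K_\xi\ge\rho(1-C\delta_0^2)$ on $|u|\le\delta$. Fix $\delta_0$ so that this is at least $\rho/2$. Lemmas 2 and 1(i) give
$$\int_F\Delta\{x,y(x)\}^2dx\ge\tfrac12\rho\,\mathcal E(\delta)-o_P(\mathcal E)\ge\{c\delta^4-o_P(1)\}\mathcal E.$$

For $x\in F$, any other sample point $z$ has weight at most
$$(\delta/|z-x|)^{\alpha_0}\le C\delta^{\alpha_0}(1+|z-x|)^{-\alpha_0}.$$
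For small $\delta$ the weight of $y(x)$ is therefore at least $1/2$. Let $V'$ be $V$ without the term $y(x)$. The Cauchy–Schwarz inequality gives, for all $\alpha\ge\alpha_0$,
$$|\widehat f_{\alpha,R}(x)-\varphi(x)|\ge\tfrac12|\Delta\{x,y(x)\}|-C\delta^{\alpha_0}V'(x)^{1/2}.$$

Since $g$ is bounded and $y(x)$ lies in a disc of radius $\delta$, (B2) implies $\mathrm E\int_FV'dx\le C\delta^2\mathcal E$. Therefore
$$\inf_\alpha\mathcal L_2(\alpha)\ge\{c\delta^2-\delta^{\alpha_0+1}U-o_P(1)\}\,\mathcal E^{1/2},$$
where $\mathrm E\,U^2$ is bounded uniformly in $h$ and $\delta$. As $\alpha_0>1$, Markov's inequality shows that
$$\lim_{\delta\to0}\ \limsup_{h\to0}\ \Pr\Big\{\inf_\alpha\mathcal L_2(\alpha)<\tfrac12c\delta^2\mathcal E^{1/2}\Big\}=0 .$$
Together with (B4), this proves (7). □

## Appendix C

Here the pattern is only assumed to be balanced, and $\alpha\in(\alpha_*,\infty)$ is fixed. For a function $\psi$ on $\Omega$, denote its interpolation error by
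$$e[\psi](x)=\sum_{y\in X}w(x,y)\psi(y)-\psi(x).$$
The weights vanish beyond $R$ and satisfy $w(x,y)\le C(1+|x-y|)^{-\alpha}$. Hence
$$\sum_{y\in X}w(x,y)|x-y|\le C,\qquad \int_\Omega w(x,y)\,dx\le C.\tag{C1}$$
Conditioning on "the design" means conditioning on all the random quantities that generate $X$.

**Lemma 4** *For each small $h$ and $\beta=\pm1$, let $\psi_h^\beta$ be drawn, independently of the design, from a finite set of Lipschitz functions on $\Omega$ bounded by $C$. Let $G_h$ be events determined by the design, with $\Pr(G_h)\ge c$. Let $N_h>0$ satisfy $h^{1-2/s}=o(N_h)$. Suppose that:*

*(a) given a design in $G_h$, the values of $\psi_h^\beta$ on $X$ have the same law for both values of $\beta$;*

*(b) $\|e[\psi_h^\beta]\|_s/N_h=M_\beta+o_P(1)$, where $M_+$ and $M_-$ are determined by $h$ and the design, are bounded by $C$, and satisfy $|M_+-M_-|\ge c$ on $G_h$.*

*Then, for every estimator, there is a continuous surface for which its ratio to $\mathcal L_s(\alpha)$ does not tend to one in probability.*

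*Proof* Let $f_0$ be a non-constant affine function with values in $[L/3,2L/3]$ on $A$. Consider the random surface
$$f(p)=f_0(p)+\sum_{m\ge1}\tau_m\,\psi_{h_m}^{\beta_m}(p/h_m),$$
whose terms are independent and whose $\beta_m$ are fair signs.

The positive numbers $\tau_1,h_1,\tau_2,h_2,\dots$ are chosen in this order, with $\tau_{m+1}\le\tau_m/2$ and $h_m\to0$. Take $\tau_1$ so small that every realization is a continuous, non-constant function with values in $[0,L]$. Let $\Lambda_m$ bound the Lipschitz constant of the sum of the terms preceding the $m$-th, including $f_0$. Choose $h_m$, and then $\tau_{m+1}$, so small that
$$\Lambda_mh_m^{1-2/s}\le\tau_mN_{h_m}/m,\qquad \tau_{m+1}h_m^{-2/s}\le\tau_mN_{h_m}/m .$$

Consider the spacing $h_m$. By (C1), the earlier terms produce an error bounded pointwise by $C\Lambda_mh_m$. The later terms produce an error bounded by $C\tau_{m+1}$. Since $\lambda(\Omega)\le Ch_m^{-2}$, condition (b) gives
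$$\mathcal L_s(\alpha)=\tau_mN_{h_m}\{M_{\beta_m}+o_P(1)\}.$$

Suppose that an estimator were ratio consistent for every realization of $f$. By dominated convergence it would be ratio consistent under the joint law of $f$ and the design. Comparing it with $\tau_mN_{h_m}M_\pm$ would then identify $\beta_m$ with conditional probability tending to one given $G_{h_m}$. By (a), however, the data are independent of $\beta_m$ given any design in $G_{h_m}$. This is a contradiction. □

**Proposition 2** *Let the pattern be balanced, and let $\alpha_*<\alpha<\infty$ and $1\le s\le\infty$. Suppose that $s\ne2$, or that some lag shorter than $R$ is missing. Then, for every estimator, there is a continuous surface for which its ratio to $\mathcal L_s(\alpha)$ does not tend to one in probability.*

*Proof* We verify the conditions of Lemma 4.

*The case $s>2$.* Let $b$ be a fixed non-zero Lipschitz bump, translated into $\Omega$, whose support has area at most $1/(2\rho)$. The event $G_h$ that $X$ misses this support has probability at least $1/2$. Take
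$$\psi_h^\beta=(2+\beta)b,\qquad N_h=1,\qquad M_\beta=(2+\beta)\|e[b]\|_s .$$
The $M_\beta$ are bounded by (C1). On $G_h$ all observed values are zero and $e[b]=-b$. Finally $h^{1-2/s}\to0$, so Lemma 4 applies.

*A missing configuration for $s\le2$.* Call a finite set of points *missing* if, for some $\delta>0$, the probability that $\Phi$ meets all the discs of radius $\delta$ centred at these points is zero. A single point is never missing.

We need a missing set $\{a_0,\dots,a_k\}$ of diameter less than $R$ such that $\{a_1,\dots,a_k\}$ is not missing.

* If $s=2$, the missing lags form an open set. There is thus a missing lag $u\ne0$ with $|u|<R$, and we take $\{0,u\}$, so that $k=1$.
* If $s<2$, any $n_0+1$ distinct points in a disc of radius $r_0/4$ form a missing set. We take a minimal missing subset.

Reduce $\delta$ until the discs $B(a_i,\delta)$ are disjoint and their union has diameter less than $R$. Place disjoint copies of this union at the nodes $j$ of a fixed square lattice. Let $J$ index the copies contained in $\Omega$, so that $|J|$ is of order $h^{-2}$.

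Let $b$ be Lipschitz, with $0\le b\le1$, equal to one on $B_{\delta/4}$ and zero outside $B_{\delta/2}$. Put $b_{ji}(x)=b(x-j-a_i)$ and $e_{ji}=e[b_{ji}]$. Disjointness and (C1) give
$$|e_{ji}|\le1,\qquad\sum_{j,i}|e_{ji}(x)|\le2,\qquad\int_\Omega|e_{ji}|\,dx\le C.\tag{C2}$$

With positive probability, $|O_\Theta^{-1}a_i-a_i|\le\delta/8$ for all $i$. Given such a $\Theta$, stationarity has two consequences.

* Almost surely, in no copy does $X$ meet all the discs $B(j+a_i,\delta/2)$, $i=0,\dots,k$.
* Each copy has probability at least $c$ of being *favourable*, meaning that $X$ meets $B(j+a_i,\delta/4)$ for every $i=1,\dots,k$.

The number of favourable copies is at most $|J|$ and has conditional mean at least $c|J|$. Hence there is an event $G_h$, with probability bounded away from zero, on which no copy is completely met and at least $ch^{-2}$ copies are favourable.

On $G_h$, let $j$ be favourable and $x\in B(j+a_0,\delta/4)$. The disc $B(j+a_0,\delta/2)$ contains no sample point, so the denominator of the weights at $x$ is bounded. Every sample point of this copy thus has weight at least $c$ at $x$. Therefore
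$$e_{j0}(x)=-1,\qquad c\le e_{ji}(x)\le1\quad(i=1,\dots,k).\tag{C3}$$

Now take $\psi_h^\beta=\sum_{j,i}z_{ji}b_{ji}$, with coefficients that are independent between copies and defined as follows.

* If $s=2$, let $(z_{j0},z_{j1})=\epsilon_j(1,\beta)$, where $\epsilon_j$ is a fair sign.
* If $s<2$, let $z_{ji}=\epsilon_{ji}+\epsilon'_{ji}$, where the $2k+2$ signs of a copy are uniform subject to their product being $(-1)^{k+1}\beta$.

In both cases, any $k$ of the $k+1$ coefficients of a copy have a joint law that does not depend on $\beta$. This proves (a).

Let $I_\beta=\|e[\psi_h^\beta]\|_s^s$, and let $\overline I_\beta$ be its mean given the design. By (C2), changing the coefficients of one copy changes $I_\beta$ by at most $C$. The Efron–Stein inequality bounds the conditional variance by $Ch^{-2}$. Thus (b) holds with $N_h=h^{-2/s}$ and $M_\beta=(h^2\overline I_\beta)^{1/s}$, provided that
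$$\overline I_--\overline I_+\ge ch^{-2}\quad\text{on }G_h.\tag{C4}$$
The requirement $h^{1-2/s}=o(N_h)$ is clear.

*Proof of (C4) for $s=2$.* Independence of the signs gives
$$\overline I_--\overline I_+=-4\sum_j\int_\Omega e_{j0}\,e_{j1}\,dx .$$
In each copy at least one of the two bumps is not met by $X$. Its error is minus the bump itself, and on its support the error of the other bump is non-negative. Hence $e_{j0}e_{j1}\le0$ everywhere. By (C3), each favourable copy contributes at least $c$ to the right-hand side.

*Proof of (C4) for $1\le s<2$.* We use the representation
$$|z|^s=c_s\int_0^\infty(1-\cos tz)\,t^{-1-s}dt,\qquad c_s>0.$$
Fix the design and $x$. Relative to independent fair signs, the signs of a copy have density $1+(-1)^{k+1}\beta\prod_i\epsilon_{ji}\epsilon'_{ji}$. The characteristic function of $\sum_iz_{ji}e_{ji}(x)$ is therefore $U_j+\beta W_j$, where
$$U_j=\prod_{i=0}^k\cos^2\{te_{ji}(x)\},\qquad W_j=\prod_{i=0}^k\sin^2\{te_{ji}(x)\}.$$
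It follows that
$$\overline I_--\overline I_+=c_s\int_\Omega\int_0^\infty\Big\{\prod_j(U_j+W_j)-\prod_j(U_j-W_j)\Big\}\,t^{-1-s}dt\,dx .$$

Expanding the products shows that the expression in braces is a sum of non-negative terms. For each $j$ it is at least $2W_j\prod_{j'\ne j}U_{j'}$. For $1/4\le t\le1/2$, (C2) gives
$$\prod_{j'\ne j}U_{j'}\ge1-t^2\sum_{j',i}e_{j'i}(x)^2\ge\tfrac12 .$$
For the same $t$, (C3) gives $W_j\ge c$ whenever $j$ is favourable and $x\in B(j+a_0,\delta/4)$. Integrating over these disjoint discs proves (C4). □

**Remark** The distribution of $\Theta$ was used only to construct $G_h$. Consider TSS with a uniform origin and $\Theta=0$. Take $k=1$, $|a_1-a_0|=1/4$ and $\delta=1/16$, and place the copies on $\mathbb Z^2$. With positive probability one copy, and hence every copy, lies inside a single stratum. Given such an origin, no copy is completely met, and each is favourable with probability $\lambda(B_{\delta/4})$. The proof for $s=2$ then applies unchanged. Thus $\mathcal L_2(\alpha)$ is not estimable under this design, although no lag is missing.
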